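# A Distribution-Free Law for Distance-Based Detection and Prediction of Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract**—A solving set is a subset of a data set that certifies its top $n$ distance-based outliers and can replace it in classifying new objects. Solving sets are shown to be small, accurate and computable with subquadratic work, in expectation, whenever the $N$ objects are drawn independently from one distribution, $N/n\to\infty$, and the number $k$ of neighbors is $o(\lambda)$, where $\lambda=\ln(N/n)$. The distribution, the dimension and the distance are arbitrary. An object is not counted as its own neighbor, and ties count as inliers. For fixed $k$, the worst expected size of a minimum solving set is $(1+o(1))N\ln\lambda/\lambda$, and the best false positive rate that can be guaranteed with a fixed fraction $p$ of the data is $(n/N)^{p+o(1)}$. Always-correct algorithms that see only distances take $\Theta(N^2/\lambda)$ of them on the worst distribution. Matching bounds are also given for growing $k$. The lower bounds hold in Euclidean spaces of large dimension.

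**Index Terms**—Distance-based outliers, solving set, outlier prediction, distribution-free bounds.

## 1 Introduction

Distance-based methods rank the objects of a data set by a weight, usually the sum of the distances to the $k$ nearest neighbors, and report the $n$ heaviest objects as outliers. They need no model of the data, but they are expensive. Done directly, detection compares all pairs of objects, and prediction compares each new object with the whole data set.

Angiulli, Basta and Pizzuti [1] introduced the *solving set* to reduce both costs. They asked that it be computable in subquadratic time, be small, raise few false alarms, and label the data set consistently. They proved that consistency can be achieved and that finding a minimum solving set is NP-hard. The other three properties were supported by experiments.

These properties can fail on worst-case data. For example, a solving set for far-apart pairs of objects must meet every pair. One would therefore expect a positive result to require low dimension, clusters, or a regular density. This paper shows that independent sampling is enough. If only a fraction $n/N$ of a random sample is outlying, then a typical object can be certified as an inlier in many ways, and this redundancy can be measured exactly.

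Let $\lambda=\ln(N/n)\to\infty$, and let data and queries be independent draws from an arbitrary distribution. With the conventions of Section 3, which differ from those of [1] in two details, the contributions for fixed $k$ are the following:

- a consistent solving set of expected size $(1+o(1))N\ln\lambda/\lambda$ is computed, and the constant is proved optimal;
- a fixed fraction $p$ of the data is shown to give false positive rate at most $(n/N)^{p-o(1)}$, with no false negatives, and the exponent is proved optimal;
- exact detection is performed with $O(N^2/\lambda)$ expected distance computations, and exact prediction with $(k+o(1))N/\lambda$ per query. Both bounds are optimal for always-correct algorithms that see only distances.

Optimality refers to the worst distribution. The results extend to growing $k$, with a transition when $k$ is of the order of $\lambda$.

Section 2 reviews earlier work and Section 3 defines the problems. Section 4 states the results. Section 5 proves the lower bounds, and Section 6 presents and analyzes the algorithm. Section 7 discusses the scope of the results.

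## 2 Related Work

Distance-based outliers were introduced by Knorr and Ng [2]. Ramaswamy et al. [3] rank objects by the distance to the $k$-th neighbor, and Angiulli and Pizzuti [4] by the sum of the first $k$ distances.

Besides [1], the closest work is that of Bay and Schwabacher [5]. Their nested loop scans the data in random order and abandons an object when its weight falls below a cutoff. Their average-case analysis takes the cutoff as given, and its outcome depends on the distribution. Our algorithm uses their pruning rule after a preliminary step, without which the cost can be quadratic (Section 4). Amagata et al. [6] filter inliers with a proximity graph, at a cost that depends on how many objects survive the filter. We know of no earlier $o(N^2)$ bound for exact detection that holds uniformly over all distributions.

Other methods give up exactness. Sugiyama and Borgwardt [7] score objects against a small sample. Har-Peled and Kumar [8] approximate weights in space about $N/k$ in fixed dimension. Gu et al. [9] study the statistical accuracy of nearest neighbor scores, rather than their cost.

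Several of our tools are classical. The rank argument is that of conformal prediction [10]. Lemma 6.2 is a finite version of the Markov property of stopping sets [11]. Taking a random subset and repairing its failures is the standard construction of dominating sets [12], and our size lower bound uses the usual first moment argument for domination in random graphs [13]. The function $I$ of Section 4 also governs the longest $k$-nearest neighbor link for regular densities in fixed dimension [14]. Objects that are neighbors of many others are called hubs [15].

## 3 Problem Formulation

A *population* is a probability space $(U,\mu)$ with a measurable symmetric function $\mathrm{dist}:U\times U\to[0,\infty)$. The triangle inequality is not required. The data set $D=(X_1,\dots,X_N)$ and the *query* $q$ are independent draws from $\mu$. Different draws are different objects, even when their values coincide.

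For $A\subseteq D$, the *weight* $w(x,A)$ is the sum of the $k$ smallest distances from $x$ to the objects of $A$ other than $x$. It is infinite if there are fewer than $k$ such objects. Let $w^*$ be the $n$-th greatest of the weights $w(X_i,D)$. An object $x$ is an *$A$-outlier* if $w(x,A)>w^*$, and an *$A$-inlier* otherwise.

The *Outlier Detection Problem* (ODP) asks for $n$ objects of greatest weight and for $w^*$. The *Outlier Prediction Problem* (OPP) asks, after preprocessing of $D$, whether $q$ is a $D$-outlier. An algorithm is *exact* if it is correct with probability one. It accesses objects only through distances, and its *cost* is the expected number of distances it computes.

**Definition 3.1:** A *solving set* is a set $S\subseteq D$ that contains $n$ objects of greatest weight and such that every object of $D-S$ is an $S$-inlier. It is *robust* if every $D$-inlier in $D$ is an $S$-inlier. The *false positive rate* of a rule for choosing $S$ is the probability, over $D$, $S$ and $q$, that $q$ is a $D$-inlier and an $S$-outlier.

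Robustness is the consistency property of [1]. False negatives cannot occur, because $w(q,S)\ge w(q,D)$.

We depart from [1] in two ways. There, ties count as outliers. Also, a data object is its own first neighbor while a query is not, so that a sum of $k$ distances is compared with a threshold made of $k-1$. If all distances between distinct objects are equal, either convention forces $S=D$. Both changes are therefore necessary for a distribution-free theorem.

The detection problem is unaffected, since our $k$ corresponds to $k+1$ in [1]. Solving sets can be transferred as follows. For a given $k$, suppose that fewer than $n'$ objects have $w(x,D)$ at or above the threshold of [1]. Then the $n'$-th greatest weight lies strictly below that threshold, so our solving sets for $n'$ are solving sets in the original sense.

## 4 Solving ODP and OPP for Every Distribution

For $x>0$ let
$$I(x)=x-k-k\ln(x/k),$$
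and let $I(0)=\infty$. The function $I$ is convex and vanishes at $k$. On $[k,\infty)$ it is increasing and 1-Lipschitz. Let $\Lambda:[0,\infty)\to[k,\infty)$ be its inverse there, and put
$$\lambda=\ln(N/n),\qquad L=\Lambda(\lambda),\qquad \sigma=\Lambda(\ln\lambda).$$
Asymptotic statements refer to any sequence of parameters with $N/n\to\infty$ and $k=o(N)$. The error terms never depend on the population. A constant $p$ is *admissible* if $\limsup k/L<p<1$.

**Theorem 4.1:** For every population:

1) A robust solving set of expected size at most $(1+o(1))\,\sigma N/L$ can be computed at cost at most $(1+o(1))\,kN^2/L$.
2) For admissible $p$, a robust solving set of expected size at most $pN$ and false positive rate at most $e^{-I(pL)+o(\lambda)}$ can be computed at the same cost.
3) The ODP can be solved exactly at cost at most $(1+o(1))\,\frac{k+\sqrt k}{2}\,N^2/L$.
4) After the computation in 1), the OPP can be solved exactly at cost at most $(1+o(1))\,kN/L$ per query.

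**Theorem 4.2:** There is a population, depending on $N$, $n$ and $k$ and uniform on a finite subset of a Euclidean space, for which:

1) A minimum solving set has expected size at least $(1-o(1))\,\sigma N/L$.
2) For admissible $p$, every rule choosing $S\subseteq D$ with $\mathbb E|S|\le pN$ has false positive rate at least $e^{-I(pL)-o(\lambda)}$.
3) Every exact algorithm for the ODP has cost at least $(1-o(1))\,\frac k2\,N^2/L$.
4) Every exact algorithm for the OPP has cost at least $(1-o(1))\,kN/L$ per query, whatever its preprocessing.

From $\ln y\le y/2+\ln2-1$ and $I(x)=\int_k^x(1-k/y)\,dy$ we get
$$k+u\le\Lambda(u)\le 2k+2u,\qquad I(x)\ge\frac{(x-k)^2}{2x}\quad(x\ge k).\tag{1}$$
Moreover, $\Lambda(u)\sim u$ if $k=o(u)$, and $\Lambda(u)\sim k$ if $u=o(k)$. Since $\Lambda$ is positive, increasing and concave, $u\sim u'$ implies $\Lambda(u)\sim\Lambda(u')$, uniformly in $k$. Table 1 evaluates $\sigma/L$.

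| Number of neighbors | Fraction $\sigma/L$ |
|---|---|
| $k=o(\ln\lambda)$ | $\sim\ln\lambda/\lambda$ |
| $\ln\lambda\ll k\ll\lambda$ | $\sim k/\lambda$ |
| $k\sim\kappa\lambda$ | $\to 1/y$, where $y>1$ and $y-1-\ln y=1/\kappa$ |
| $k\gg\lambda$ | $\to1$ |

TABLE 1. Relative size of a minimum solving set for the worst population.

In particular, size $o(N)$ and cost $o(N^2)$ can be guaranteed for all populations exactly when $k=o(\lambda)$. In that case $I(pL)\sim p\lambda$, so the optimal false positive rate is $(n/N)^{p+o(1)}$.

The obstacle to Theorem 4.1 is that $w^*$ depends on the sample, and a single object can determine it. Let $n=k=1$ and $U=\{c\}\cup[0,1)$, with $\mathrm{dist}(c,u)=1+u$ and all other distinct points at distance 2. Give $c$ probability $1/N$ and spread the rest uniformly. With probability at least $1/e$ the hub $c$ occurs exactly once. Then no other object can be pruned before it is compared with $c$, and the nested loop of [5] has cost $\Omega(N^2)$.

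The SolvingSet algorithm of [1], run with our weights and with batches of between 2 and $N/2$ candidates, also fails here. With conditional probability at least $1/2$ its first batch misses $c$. That batch prunes $c$, which therefore never becomes a candidate. The other $N-1$ objects all enter the solving set, and all their pairs are compared.

We shall use the Chernoff bounds in the following form. Let $\Gamma$ be a sum of $k$ independent exponential variables of mean 1. For $x\ge k$, and $B$ binomial with mean $x$, both $\Pr(\Gamma>x)$ and $\Pr(B<k)$ are at most $e^{-I(x)}$. For $x\le k$, and $B$ binomial with mean at most $x$, $\Pr(B\ge k)\le e^{-I(x)}$.

In the other direction, $\mathrm{Bin}(s,\pi)$ is stochastically dominated by a Poisson variable of any mean $x\ge-s\ln(1-\pi)$. Since $k!\le e\sqrt k\,(k/e)^k$, for such $x>0$ we have
$$\Pr(\mathrm{Bin}(s,\pi)<k)\ \ge\ e^{-x}\frac{x^{k-1}}{(k-1)!}\ \ge\ \frac{e^{-I(x)}}{ex}.\tag{2}$$

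## 5 On the Complexity of Detection and Prediction

In this section we prove Theorem 4.2. Put $L^+=\Lambda(\lambda+\ln\lambda)\sim L$ and $\pi=L^+/(N-1)=o(1)$. The *pattern* of a vertex on a list of vertices of a graph is its vector of adjacencies to them.

**Lemma 5.1:** There is a finite graph with the following properties for every list of at most $N$ distinct vertices. Every pattern is realized by a vertex outside the list. A uniformly random vertex can be coupled with independent Bernoulli($\pi$) variables so that, with probability at least $1-N^{-4}$, it lies outside the list and these variables form its pattern.

*Proof:* Take a random graph on a set $V$ with edge probability $\pi$. For a given list and pattern, the number of outside vertices realizing the pattern is binomial. By Hoeffding's inequality, it differs from its mean by more than $|V|^{2/3}$ with probability at most $2\exp(-2|V|^{1/3})$. There are at most $(N+1)(2|V|)^N$ choices of list and pattern. For large $|V|$ some graph thus has no such deviation, and it has both properties. □

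Let $A$ be the adjacency matrix of this graph. The matrix $\mathrm{Id}+A/|V|$ is positive semidefinite, so it is the Gram matrix of a set of Euclidean points. After scaling, adjacent vertices are at distance 1 and all other pairs are at a common distance greater than 1. Let $\mu$ be uniform on these points.

Expose the objects one at a time. By Lemma 5.1, outside an event of probability $N^{-3}$ they are distinct and induce a copy of the random graph $G(N,\pi)$. Sizes and costs are at most $N^2$, so we may compute them in $G(N,\pi)$. Also, every graph on $N$ vertices is induced with positive probability.

Let $\mathcal E$ be the event that the objects are distinct and fewer than $n$ of them have degree below $k$. In $G(N,\pi)$ the expected number of such vertices is at most $Ne^{-I(L^+)}=n/\lambda$. Hence $\Pr(\mathcal E)\ge1-2/\lambda$. On $\mathcal E$ we have $w^*=k$. A data object, or a query distinct from the data, is then an $S$-inlier exactly when it is adjacent to at least $k$ objects of $S$.

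*Proof of Theorem 4.2:*

**1)** Fix $\eta\in(0,1)$ and let $s=\lfloor(1-\eta)\sigma N/L\rfloor\le(1-\eta)N$. Call a set *$k$-dominating* if each vertex outside it has at least $k$ neighbors in it. On $\mathcal E$, a solving set and all its supersets are $k$-dominating. Let $\varphi=\Pr(\mathrm{Bin}(s,\pi)<k)$. The expected number of $k$-dominating sets of size $s$ is at most
$$\binom Ns(1-\varphi)^{\eta N}.$$
Since $\eta$ is arbitrary, it suffices to show that this tends to 0. Eventually $-s\ln(1-\pi)\le(1-\eta/2)\sigma$.

Suppose that $k\le\ln^2\lambda$. Apply (2) with $x=k+(1-\eta/2)(\sigma-k)$. Convexity gives $I(x)\le(1-\eta/2)\ln\lambda$, so $\varphi\ge\lambda^{-1+\eta/2}/(e\sigma)$. By (1), $\sigma=O(\ln^2\lambda)$ and $L\ge\lambda$. Therefore
$$\ln\binom Ns=O(N\ln^3\lambda/\lambda)=o(\varphi N).$$
As $N\ge e^\lambda$, we have $\varphi N\to\infty$, and the expectation tends to 0.

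Suppose that $k>\ln^2\lambda$. Then $\sigma\sim k$, so eventually $s\pi\le(1-\eta/3)k$. Thus $1-\varphi\le e^{-ck}$ for some $c>0$ depending only on $\eta$. The expectation is at most $2^Ne^{-c\eta kN}\to0$.

**2)** Admissibility and (1) give $L=\Theta(\lambda)$. Let $\eta=\lambda^{-1/2}$. By Markov's inequality, $|S|\le(1+\eta)pN$ with probability at least $\eta/(1+\eta)$. So this bound and $\mathcal E$ hold together with probability at least $\eta/3$.

Fix such $D$ and $S$. By (2), applied with $x=(1+o(1))pL$, an independent Bernoulli($\pi$) pattern has fewer than $k$ ones on $S$ with probability at least $e^{-I(pL)-o(\lambda)}$. It has fewer than $k$ ones on $D$ with probability at most $e^{-\lambda}$. The query is thus a false positive with probability at least
$$e^{-I(pL)-o(\lambda)}-e^{-\lambda}-N^{-4}.$$
The first term dominates, because $N\ge e^{\lambda}$ and
$$\lambda-I(pL)=\int_{pL}^L(1-k/y)\,dy=\Omega(\lambda).$$
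Finally, the factor $\eta/3$ is $e^{-o(\lambda)}$.

**3)** We may assume that no distance is computed twice. On $\mathcal E$ the algorithm reports $w^*=k$. It must have discovered $k$ edges at every unreported object. Otherwise, on the graph consisting of the discovered edges alone, it would behave identically while omitting an object of weight greater than $k$.

So on $\mathcal E$ it discovers at least $k(N-n)/2$ edges. In $G(N,\pi)$ each new computation discovers an edge with conditional probability $\pi$. The cost is therefore at least $(1-o(1))\,k(N-n)/(2\pi)$, as claimed.

**4)** Fix $D$ in $\mathcal E$. Every pattern is realized, so the algorithm can answer "inlier" on a query outside $D$ only after discovering $k$ adjacent objects. On a Bernoulli($\pi$) pattern this is the answer with probability at least $1-e^{-\lambda}$, and each computation discovers an adjacent object with probability $\pi$. Hence the cost is at least $(1-o(1))k/\pi$. The coupling of Lemma 5.1 changes it by at most $N^{-3}$. □

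## 6 Algorithms for Computing Solving Sets

**ProbeAndScan algorithm.** The algorithm, shown in Figure 1, has integer parameters $g\ge n$ and $0\le m\le N$. It first computes the exact weights of $g$ objects, called *probes*. These give a cutoff $\theta$ and a *core* $K$, made of the probes and their $k$ nearest neighbors. Ties among neighbors are broken by independent uniform tags attached to the objects. The remaining objects form a list $Y_1,\dots,Y_M$.

For a query or an object of $D-K$, the procedure SCAN$(x)$ compares $x$ with all of $K$, and then with the listed objects other than $x$, one at a time. It stops as soon as the weight of $x$ with respect to the objects seen is at most $\theta$. In that case $x$ is *cleared*. Let $T(x)$ be the number of listed objects examined. We call $x$ *$m$-late* if it is not cleared within the first $m$ of them.

```
PROBEANDSCAN(D, dist, n, k, g, m) {
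  compare each probe X_1, ..., X_g with all of D;
  θ = the n-th greatest weight of a probe;
  K = the probes and the k nearest neighbors of each probe;
  compare each object of K with all of D;
  (Y_1, ..., Y_M) = D − K, in order of index;
  for each (x in D − K) SCAN(x);
  Top = the n heaviest among K and the uncleared objects;
  S = Top ∪ K ∪ {Y_i : i ≤ m + 1};
  for each (x in K, and each m-late x in D − K)
    add to S the k nearest objects that x has seen;
  return (Top, the least weight in Top, S);
}
```
Fig. 1. The algorithm ProbeAndScan.

**Proposition 6.1:** On every data set, ProbeAndScan solves the ODP, $\theta\le w^*$, and $S$ is a robust solving set.

*Proof:* The weights of the core objects and of the uncleared objects are known exactly. At least $n$ of them are at least $\theta$, and all other weights are at most $\theta$. This proves the first two claims.

Let $x\in D$ be a $D$-inlier. If $x\in K$ or $x$ is uncleared, then $S$ contains $k$ nearest neighbors of $x$, so $w(x,S)=w(x,D)\le w^*$. Otherwise $S$ contains $k$ objects that cleared $x$, so $w(x,S)\le\theta$. □

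The analysis rests on two lemmas. The first explains the role of the core: once it is known, the cutoff is a constant and the rest of the data is still an independent sample.

**Lemma 6.2:** Condition on the indices, values and tags of the objects of $K$. Then $\theta$ and $M$ are determined, and $Y_1,\dots,Y_M$ are independent and identically distributed. Without conditioning, if $x$ is the query or is $X_j$ with $j>g$, then
$$\Pr(w(x,D)>\theta)\le\frac n{g+1}.\tag{3}$$

*Proof:* Regard the tag as part of the object. Fix an index set $J\supseteq\{1,\dots,g\}$ with $|J|>k$, and compute the $k$ nearest neighbors of each probe within $X_J=(X_j)_{j\in J}$. Let $W(X_J)$ be the set of tagged points that, for every probe, come after its $k$-th neighbor in the order by distance and tag. Almost surely, $K$ has index set $J$ if and only if

(i) each non-probe of $X_J$ is one of the neighbors just computed, and

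(ii) $X_j\in W(X_J)$ for every $j\notin J$.

Condition (i) involves only $X_J$. Given $X_J$, condition (ii) restricts each remaining object separately to the same set. These objects are therefore conditionally independent, each with its original law conditioned on $W(X_J)$. On this event the weights of the probes are functions of $X_J$.

For (3), consider the weights of $x$ and of the probes in $D\cup\{x\}$. These $g+1$ numbers are exchangeable. Adding a query cannot increase the weight of a probe. So if $w(x,D)>\theta$, at most $n-1$ of the other numbers are as large as that of $x$. At most $n$ of the $g+1$ numbers can have this property, and (3) follows. □

The second lemma says that an event concerning the $k$ nearest neighbors, if rare in a large sample, is fairly rare in a smaller one.

**Lemma 6.3:** Let $Z_1,Z_2,\dots$ be independent and identically distributed real variables, and let $B\subseteq\mathbb R^k$ be a Borel set. Let $f(m)$ be the probability that the sorted vector of the $k$ smallest among $Z_1,\dots,Z_m$ lies in $B$. For $k\le m\le M'$ and $t>0$,
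$$f(m)\le\Pr\big(\Gamma>(m-k)t\big)+(m/M')^k\,e^{(M'-m)t}f(M').$$

*Proof:* Any real variable is distributed as a nondecreasing function of an exponential variable. Replacing $B$ by a preimage, we may assume that the $Z_i$ are exponential with mean 1. The $k$ smallest of $m$ such variables have density
$$m(m-1)\cdots(m-k+1)\,e^{-z_1-\dots-z_k-(m-k)z_k},\qquad 0<z_1<\dots<z_k.$$
Where $z_k\le t$, this is at most $(m/M')^ke^{(M'-m)t}$ times the density for $M'$ variables. This gives the second term.

The $k$-th smallest of $m$ variables is a sum of independent exponential variables with rates $m,\dots,m-k+1$. It therefore exceeds $t$ with probability at most $\Pr(\Gamma>(m-k)t)$. □

**Theorem 6.4:** Let $M_0=N-(k+1)g-1>0$ and $v>0$. For $0\le m\le N$ put
$$F(m)=\Pr\Big(\Gamma>\frac{v(m-k)}N\Big)+\frac n{g+1}\Big(\frac N{M_0}\Big)^ke^{I(v)-I(vm/N)}.$$
For every population, the query is $m$-late with probability at most $F(m)$, and the expected number of $m$-late objects of $D-K$ is at most $NF(m)$. This remains true if each $Y_i$ scans the list in its own order, depending only on $i$ and $M$.

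*Proof:* For $m\le k$ the first term equals 1, so let $m>k$. Condition on the core and on the scanning object $x$, which is the query or some $Y_i$. By Lemma 6.2, its list consists of $M'$ independent and identically distributed objects, where $M_0\le M'\le N$.

Whether $x$ is cleared by $K$ and an initial part of the list depends only on the $k$ smallest distances from $x$ to that part. Let $f$ be the conditional probability that $w(x,D)>\theta$. If $m\le M'$, Lemma 6.3 with $t=v/N$ shows that $x$ is $m$-late with conditional probability at most
$$\Pr\big(\Gamma>v(m-k)/N\big)+(m/M_0)^ke^{v-vm/N}f.$$
If $m>M'$, the conditional probability is $f$. The same bound then holds, since the coefficient of $f$ is at least 1.

This coefficient is deterministic and equals $(N/M_0)^ke^{I(v)-I(vm/N)}$. For the query, take expectations and use (3). For the data, first sum over $Y_1,\dots,Y_M$. By (3), the expected number of these objects with weight above $\theta$ is at most $Nn/(g+1)$. □

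*Proof of Theorem 4.1:* If $k>\lambda^2$, then $L\sim\sigma\sim k$ and no $p$ is admissible. Computing all distances and taking $S=D$ meets the bounds. So let $k\le\lambda^2$, which gives $L\le4\lambda^2$. Choose
$$g=\lceil N/\lambda^5\rceil,\qquad v=\Lambda(\lambda-6\ln\lambda)\sim L.$$
For large $\lambda$ we have $g\ge n$. Also $(N/M_0)^k\le2$, because $k(N-M_0)/N=O(1/\lambda)$. Since $ne^{I(v)}/(g+1)\le1/\lambda$,
$$F(m)\le\Pr\big(\Gamma>v(m-k)/N\big)+\frac2\lambda\,e^{-I(vm/N)}.\tag{4}$$
Recall that $N\ge e^\lambda$ and $|K|\le(k+1)g$. Thus $n$, $k+2$ and $(k+1)|K|$ are all $o(kN/L)$.

**Cost.** If $T(x)>m$, then $x$ is $m$-late. The function $e^{-I}$ is unimodal with maximum 1, and its integral is $k!\,e^k/k^k\le e\sqrt k$. Comparing sums with integrals in (4), we get for every integer $t\ge0$
$$\begin{aligned}
\mathbb E\,(T(q)-t)_+\le\sum_{m=t}^NF(m)
&\le k+1+\frac Nv\,\mathbb E\Big(\Gamma-\frac{vt}N\Big)_++\frac2\lambda\Big(1+\frac{e\sqrt k\,N}{v}\Big)\\
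&=\frac Nv\,\mathbb E\Big(\Gamma-\frac{vt}N\Big)_++o(kN/L).
\end{aligned}\tag{5}$$
The expected sum of $(T(x)-t)_+$ over $D-K$ is at most $N$ times this bound.

Take $t=0$. The comparisons involving $K$ number at most $N|K|=o(kN^2/L)$. Hence ProbeAndScan has cost at most $(1+o(1))kN^2/L$, for every $m$.

To solve the OPP, run SCAN$(q)$. A cleared query is an inlier, and the weight of an uncleared query is known exactly. This proves 4).

For 3), let $Y_i$ scan $Y_{i+1},Y_{i-1},Y_{i+2},Y_{i-2},\dots$, with indices modulo $M$ and without repetition, and compute each distance only once. Take $t=2\lceil kN/(2v)\rceil$. The first $t$ steps of all the scans involve at most $Nt/2$ distinct pairs. Moreover,
$$\mathbb E(\Gamma-k)_+=\tfrac12\,\mathbb E|\Gamma-k|\le\tfrac12\sqrt k.$$
By (5), the later steps cost at most $\sqrt k\,N^2/(2v)+o(kN^2/L)$. Adding the two bounds proves 3).

**Size and false positives.** Let $z\ge k$ and $m=\min\{N,\ k+\lceil zN/v\rceil\}$. If $m<N$, then (4) and the Chernoff bound give $F(m)\le2e^{-I(z)}$. The set $S$ has at most $n+(k+1)|K|+m+1$ objects, plus $k$ for each $m$-late object. A query that is an $S$-outlier is $m$-late. Therefore
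$$\mathbb E|S|\le\frac{zN}v+2kNe^{-I(z)}+o(kN/L),\qquad\text{false positive rate}\le2e^{-I(z)},\tag{6}$$
where the error term does not depend on $z$. If $m=N$, then $S=D$ and (6) holds trivially.

For 1), take $z=\Lambda(\ln(L\ln L))$. The middle term in the size bound is then $o(kN/L)$, and $k\le\sigma$. It remains to check that $z\sim\sigma$. If $k\le\ln^2\lambda$, this follows from $\ln(L\ln L)\sim\ln\lambda$. Otherwise $\ln(L\ln L)=O(\ln\lambda)=o(k)$, so $z\sim k\sim\sigma$.

For 2), take $z=(p-\eta)v$ with $\eta\to0$. Admissibility and (1) give $z\ge k$, $L=\Theta(\lambda)$ and $I(z)=\Omega(\lambda)$. The last two terms in the size bound are thus $o(N)$, and $\mathbb E|S|\le pN$ if $\eta$ tends to 0 slowly enough. Since $I$ is 1-Lipschitz on $[k,\infty)$, we have $I(z)=I(pL)+o(\lambda)$. □

## 7 Discussion

The population of Section 5 has very large dimension and changes with $N$. The merely logarithmic saving in size is not caused by either feature.

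**Proposition 7.1:** For the uniform distribution on a circle of length 1, with the arc distance, a minimum solving set has expected size at least $(1/7-o(1))\,kN/L$.

*Proof:* Let $2r(N-1)=L^+$. As in Section 5, with probability at least $1-1/\lambda$ fewer than $n$ objects lack $k$ neighbors within distance $r$. On this event $w^*\le kr$, so each object outside a solving set $S$ has at least $k/2$ members of $S$ within distance $2r$.

Let $d_y$ count the other objects within distance $2r$ of $y$. It is binomial with mean $2L^+$. On the same event,
$$(N-|S|)\frac k2\le\sum_{y\in S}d_y\le3L^+|S|+\sum_{y\in D}(d_y-3L^+)_+.$$
Since $L^+\to\infty$, the last sum has expectation $o(N)$ by the Chernoff bound. The claim follows from $k\le L^+\sim L$. □

Thus, in expected size, no population in any dimension is worse than the circle by more than a factor $O(\sigma/k)=O(1+(\ln\lambda)/k)$.

Section 6 uses only the fact that the weight is a measurable nondecreasing function of the $k$ smallest distances. Theorem 4.1 therefore holds for every such score. Theorem 4.2 holds with the same proof for the $k$-th neighbor distance of [3], where $w^*=1$ on $\mathcal E$. Since $\mu$ is arbitrary, it may be any mixture of normal and anomalous components.

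The error terms vanish slowly, and we have not optimized them. Theorem 6.4 is the finite form of the result. The bounds describe the worst population, and particular data sets can be much easier, as the experiments of [1] show.

## 8 Conclusions

For independent samples with $N/n\to\infty$ and $k=o(\ln(N/n))$, and with the conventions of Section 3, the four properties sought in [1] can be achieved together for every distribution and every distance. The worst-case solving set size and prediction cost are determined with their leading constants, and the false positive rate with its exponent. The cost of exact detection is determined asymptotically within a factor $1+1/\sqrt k$. Its leading constant for fixed $k$ remains open.
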